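# Price Probabilities Are a Complete Class: what a market of Bayesians can learn

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much a competitive market can learn. Each period a public signal is followed by one of finitely many outcomes, and a set of possibly wrong models maps signals into forecasts. Traders are Bayesians with different priors on this set, and the market forecasts through its normalized state prices. I prove a complete class theorem. For every set of models and every prediction rule, there is an economy whose worst-case log-regret, against every prior and at every horizon, exceeds that of the rule by at most an arbitrarily small constant. The economy has countably many CRRA traders with suitably chosen, non-geometric discount weights. With geometric discounting and slightly unequal patience, every learnable set of models is still learned by some market, at the minimax rate up to logarithmic factors. By contrast, when model probabilities are bounded away from zero, Bayes' rule learns only totally bounded sets, and so do markets whose risk aversion is bounded away from zero.

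**Keywords:** Market selection, Non-Bayesian learning, Minimax regret, Complete class.

**JEL Classification:** C53, D53, D81, D83

## 1 Introduction

A familiar defense of markets is that prices know more than any of the people who trade at them. The theory of market selection supports a weaker claim: prices become as accurate as the best trader (Sandroni, 2000; Blume and Easley, 2006). With log utility and equal patience, the market is just one more Bayesian (Blume and Easley, 1993).

Massari (2021) showed that other risk attitudes turn normalized state prices into non-Bayesian prediction rules, which he calls *price probabilities*. With finitely many traders, risk aversion above one gives a rule that is never much worse than Bayes' and is sometimes unboundedly better. Risk aversion below one does the opposite. The gains require the posterior not to concentrate quickly, and he notes that a Bayesian with a larger support would pass the same test. This leaves open what markets can learn, and whether that includes anything that no Bayesian can.

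I answer both questions for models that map a public signal into a forecast, measuring accuracy by worst-case log-regret. Call a set of models *learnable* if some rule has sublinear regret against it.

- **Price probabilities are a complete class.** Given any rule, some economy of countably many Bayesian CRRA traders matches its regret against every prior at every horizon, up to an arbitrarily small constant (Theorem 1). This economy uses non-geometric discount weights.
- **Geometric discounting costs little.** With a common discount factor, a market comes arbitrarily close to guaranteeing twice the minimax regret at a given horizon (Theorem 2). With slightly unequal discount factors, each learnable set has a market that is minimax at all horizons up to logarithmic factors (Theorem 3).
- **Bayes' rule is not complete.** Suppose model probabilities are bounded away from zero. Then Bayesians, and markets with risk aversion bounded away from zero, learn only totally bounded sets (Theorem 4). On every other learnable set, one market beats each prior at an exponential rate along some path (Corollary 2).
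- **Learning and selection are both needed.** There is a set on which a market of Bayesians has polylogarithmic regret. On it, every Bayesian has linear regret, even with an arbitrarily enlarged support of such models, and so does every market of traders who each hold a single model of the set (Theorem 5).

The complete markets are nearly risk neutral, so they lie in the region that Massari's finite-population criterion ranks last. Like Wald's (1947) theorem, the positive results assert existence. The population of traders is chosen to fit the set of models.

The closest results outside economics are these. Ryabko (2010) shows that priors suffice for well-specified prediction. Ryabko (2016) gives a misspecified problem that is solvable although no prior on the models solves it, and asks what can be done in such cases. His models are arbitrary processes and his criterion is not uniform over models, so his example lies outside my setting. Liu, Attias and Roy (2024) compute the minimax regret with signals and give a rule that attains it at a fixed horizon. Srebro, Sridharan and Tewari (2011) show that mirror descent is nearly optimal for a broad class of convex problems. My results need no convexity, and the universal algorithm is competitive equilibrium.

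Earlier links between markets and regret concern log-utility bettors (Beygelzimer, Langford and Pennock, 2012), automated market makers (Chen and Vaughan, 2010), and the survival of traders who minimize regret themselves (Easley, Kolumbus and Tardos, 2025).

Sections 2 and 3 describe the prediction problem and the economy. Section 4 presents the completeness results, Section 5 compares markets with Bayes' rule, and Section 6 shows which ingredients are indispensable. Proofs are in the Appendix.

## 2 Environment

At each date $t\ge1$ a signal $x_t$ from a countable set $X$ is observed. Then an outcome $s_t$ from a finite set $S$, with $|S|\ge2$, is realized. A history is $\sigma^t=(x_1,s_1,\dots,x_t,s_t)$, and $\sigma^0$ is the empty history. Nothing is assumed about the process that generates the data.

A *model* $h$ assigns to each signal a strictly positive distribution $h(\cdot|x)$ on $S$. Its likelihood is $h(\sigma^t)=\prod_{\tau\le t}h(s_\tau|x_\tau)$. Let $\mathcal P$ be any nonempty set of models, with the σ-algebra generated by the maps $h\mapsto h(s|x)$. For a finite measure $\mu$ on $\mathcal P$, write
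$$p^\mu(\sigma)=\int h(\sigma)\,\mu(dh),\qquad M(\sigma)=\sup_{h\in\mathcal P}h(\sigma).$$

### 2.1 Forecasting schemes and regret

A *forecasting scheme* $p$ gives a distribution $p(\cdot|\sigma,x)$ on $S$ after each history and signal. Its likelihood $p(\sigma^t)$ is the product of its forecasts, so $\sum_s p(\sigma,x,s)=p(\sigma)$. For a prior $\pi$, the scheme $p^\pi$ is Bayesian model averaging.

**Definition 1.** *The regret of $p$ against the prior $\pi$, the worst-case regret of $p$, and the minimax regret are*
$$r(p;\pi,t)=\sup_{\sigma^t}\ln\frac{p^\pi(\sigma^t)}{p(\sigma^t)},\qquad \mathcal R(p;t)=\sup_{\sigma^t}\ln\frac{M(\sigma^t)}{p(\sigma^t)},\qquad R_t=\inf_p\mathcal R(p;t).$$
*The scheme $p$ **learns** $\mathcal P$ if $\mathcal R(p;t)/t\to0$. The set $\mathcal P$ is **learnable** if $R_t/t\to0$.*

I use the following elementary facts.

- $\mathcal R(p;t)=\sup_\pi r(p;\pi,t)$. Summing over the last outcome shows that it is nondecreasing in $t$.
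- The infimum $R_t$ is attained, because schemes form a compact product of simplices and $\mathcal R$ is lower semicontinuous.
- For each signal sequence, $\sum_{s_1,\dots,s_t}M(\sigma^t)\le e^{R_t}$.
- Restarting a horizon-$n$ minimax scheme every $n$ periods gives a scheme $p_n$ with
$$\mathcal R(p_n;t)\le\lceil t/n\rceil R_n\le R_n+tR_n/n.\tag{1}$$

## 3 Price probabilities

Consider an Arrow–Debreu exchange economy with one good at each history. Trader $i$ has a nonzero endowment and maximizes
$$\sum_{t\ge0}b^i_t\sum_{\sigma^t}\nu(\sigma^t)\,p^{\pi_i}(\sigma^t)\,u_i(c^i(\sigma^t)),\qquad \nu(\sigma^t)=\prod_{\tau\le t}\nu(x_\tau),$$
subject to a time-zero budget constraint at prices $q(\sigma)$.

### 3.1 Assumptions

- **A0:** There are finitely or countably many traders.
- **A1:** Each $u_i'$ is continuous and decreases strictly from $\infty$ to $0$.
- **A2:** Each $\pi_i$ is a prior on $\mathcal P$. All traders use the same full-support distribution $\nu$ for signals.
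- **A3:** The aggregate endowment is one at every history.
- **A4:** The discount weights $b^i_t$ are positive and summable.

Discounting is *geometric* if $b^i_t$ is proportional to $\beta_i^t$. An equilibrium consists of positive summable prices and optimal plans, with finite utilities, that clear every market.

Put $Q=q/\nu$. The first-order conditions are $b^i_t\,p^{\pi_i}u_i'(c^i)=\lambda_iQ$, so market clearing reads
$$\sum_i g_{i,t}\!\left(\frac{p^{\pi_i}(\sigma^t)}{Q(\sigma^t)}\right)=1,\qquad g_{i,t}(v):=(u_i')^{-1}\!\left(\frac{\lambda_i}{b^i_tv}\right).\tag{2}$$
Each $g_{i,t}$ is continuous and strictly increasing.

The market's forecast is Massari's sequentially normalized price, conditional on the signal.

**Definition 2.** *The **price probability** of an equilibrium is*
$$p^{SNNL}(s|\sigma,x)=\frac{q(\sigma,x,s)}{\sum_{s'}q(\sigma,x,s')}.$$

**Definition 3.** *A **CRRA market** is an economy satisfying A0–A4 in which $u_i(c)=c^{1-\gamma_i}/(1-\gamma_i)$ with $\gamma_i\in(0,1)$, each trader's endowment is constant, and the equilibrium exists and is unique up to the scale of prices.*

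### 3.2 Price probabilities in nearly risk-neutral economies

When traders are almost risk neutral, each claim is priced by the trader who values it most.

**Definition 4.** *An **envelope** is a function $F(\sigma)=\sup_{\mu\in\mathcal M}p^\mu(\sigma)$, where $\mathcal M$ is a nonempty set of nonzero measures on $\mathcal P$, each of mass at most one.*

A measure $\mu$ describes a trader. Its normalization is his prior, and its mass is his Pareto weight.

**Lemma 1.** *For $k$ in a countable set, let $F_k$ be an envelope, $w_k(t)$ a positive sequence, and $\eta_k\in(0,1]$. Suppose that*
$$\Phi(\sigma^t)=\max_k w_k(t)F_k(\sigma^t)$$
*is attained at every history, and that $\sum_\sigma\nu(\sigma)\Phi(\sigma)<\infty$. Then there is a CRRA market, in which each trader's discount weights are one of the sequences $w_k$, such that*
$$\Phi(\sigma^t)\le Q(\sigma^t)\le\sup_k e^{\eta_k}w_k(t)F_k(\sigma^t)\quad\text{for all }\sigma^t.$$

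The next example shows why a maximum over Bayesians can predict better than any average of them.

**Example 1.** Fix a horizon $n$ and let $N\ge2^n$. Let $X=\{1,\dots,N\}$ and $S=\{0,1\}$. For $j\le N$, model $h_j$ gives outcome 1 probability $2/3$ after signal $j$ and $1/3$ after any other signal.

Any prior gives mass at most $1/N$ to some $h_j$. On $n$ repetitions of $(j,1)$, its regret is at least $-\ln(2^{-n}+1/N)\ge(n-1)\ln2$.

Now take one trader for each $n$-element subset of the models, with a uniform prior on that subset. Give all traders the same discount factor $\beta$, the same CRRA parameter $\gamma$, and the same initial consumption. By (2), $\beta^{-t}Q$ is the power mean of order $1/\gamma$ of their likelihoods. It therefore lies between $N^{-n\gamma}F$ and $F$, where $F$ is the average of the $n$ highest model likelihoods.

Given $\sigma$ and $x$, let $\ell=h_x(\sigma)$. Among the other models, let $A$ be the sum of the $n-1$ highest likelihoods and $m$ the next highest. Then $nF(\sigma)=A+\max(\ell,m)\ge nm$, and
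$$n\sum_sF(\sigma,x,s)=A+\max\left(\tfrac{2\ell}3,\tfrac m3\right)+\max\left(\tfrac\ell3,\tfrac{2m}3\right)\le nF(\sigma)+\tfrac m3 .$$
So the date-$t$ forecast is at least $N^{-n\gamma}e^{-1/(3n)}F(\sigma^t)/F(\sigma^{t-1})$. Since $F\ge M/n$ and $F(\sigma^0)=1$,
$$\mathcal R(p^{SNNL};n)\le\ln n+\tfrac13+n^2\gamma\ln N .$$
For small $\gamma$ this is below $\ln n+1$. Traders who each consider a few models jointly have far lower worst-case regret than any Bayesian who considers them all.

## 4 Price probabilities are a complete class

### 4.1 General discount weights

**Theorem 1.** *Let $\mathcal P$ be any set of models, $p$ any forecasting scheme, and $\eta>0$. There is a CRRA market, with countably many traders and non-geometric discount weights, such that*
$$r(p^{SNNL};\pi,t)\le r(p;\pi,t)+\eta\qquad\text{for every prior }\pi\text{ on }\mathcal P\text{ and every }t.$$

In particular, a market attains $R_n+\eta$ at any given horizon $n$. Taking for $p$ the mixture of the horizon-$n$ minimax schemes with weights $1/(n(n+1))$ gives one market with regret at most $R_t+\ln(t(t+1))+\eta$ at every $t\ge1$.

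**Intuition:** At date $t$, give the Bayesian with prior $\pi$ the Pareto weight $e^{-r(p;\pi,t)}$. Prices then dominate each Bayesian's likelihood by the required factor. The danger is that next-period prices sum to too much, so that normalization destroys the guarantee. This is what makes low risk aversion sub-efficient in Massari's analysis.

It does not happen here because Bayesians can be *spliced*. Given a signal $x$ and a measure $\mu_s$ for each outcome $s$,
$$\mu(dh):=\sum_sh(s|x)\,\mu_s(dh)\quad\text{satisfies}\quad p^\mu(\sigma)=\sum_sp^{\mu_s}(\sigma,x,s)\ \text{ for every }\sigma.\tag{3}$$
If $p$ dominates each $\mu_s$ tomorrow, it dominates $\mu$ today. So tomorrow's highest bidders are already represented by a single bidder today, and normalization costs nothing.

### 4.2 A common discount factor

Equal patience suffices for any guarantee that is affine in time.

**Theorem 2.** *Let $\mathcal P$ be any set of models, $p$ any scheme, and $\varepsilon\ge0$. Put $a(\pi)=\sup_{t\ge0}\,[r(p;\pi,t)-\varepsilon t]$. For every $\eta>0$ and $\beta\in(0,e^{-\varepsilon})$, there is a CRRA market with common discount factor $\beta$ such that*
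$$r(p^{SNNL};\pi,t)\le a(\pi)+(\varepsilon+\eta)t\qquad\text{for all }\pi\text{ and }t.$$
*In particular, for every $n$ and $\eta>0$, some CRRA market with a common discount factor has $\mathcal R(p^{SNNL};n)\le2R_n+\eta$.*

With finitely many signals, Massari's closed-form family $p^{SNNL}_\gamma$ is already enough, provided that traders' beliefs may be mixtures of the models.

**Corollary 1.** *Let $X$ be finite, $n\ge1$, $\beta\in(0,1)$, and $0<\gamma\le1/\big(n(n+1)\ln(|X||S|)\big)$. For every $\mathcal P$ there is a CRRA market with finitely many traders, all with parameters $\gamma$ and $\beta$, such that $\mathcal R(p^{SNNL};n)\le2R_n+2$.*

### 4.3 One market for all horizons

**Theorem 3.** *Let $\mathcal P$ be learnable, $\beta\in(0,1)$ and $\delta\in(0,1]$. There is a CRRA market with geometric discounting and discount factors in $[\beta e^{-\delta},\beta)$ whose price probability learns $\mathcal P$. Moreover,*
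$$\mathcal R(p^{SNNL};t)\le\frac C\delta\,(1+R_t)\ln^3(2t)\qquad\text{for all }t\ge1,$$
*where $C$ depends only on $|S|$.*

Thus a set of models is learnable if and only if some market with geometric discounting learns it.

**Intuition:** The economy contains a sequence of groups, each built as in Theorem 2. Groups suited to longer horizons are slightly more patient and have smaller Pareto weights. Selection passes control of prices from one group to the next, and the transitions occupy few dates.

## 5 Asymptotic performance against Bayes' rule

Say that $\mathcal P$ is *uniformly positive* if $h(s|x)\ge\kappa$ for some $\kappa>0$ and all $h,s,x$. Measure the distance between models by $\sup_x\|h(\cdot|x)-h'(\cdot|x)\|$, where $\|\cdot\|$ is total variation. The set is *totally bounded* if it has a finite $\varepsilon$-net for every $\varepsilon>0$.

An economy has *risk aversion bounded away from zero* if, for some $\gamma_0>0$, the function $c^{\gamma_0}u_i'(c)$ is nonincreasing for every $i$. This covers every finite CRRA economy, including Massari's super-efficient ones. It also covers every $p^\pi$, which is the price probability of a single log trader.

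**Theorem 4.** *Let $\mathcal P$ be uniformly positive.*

*i) If $\mathcal P$ is totally bounded, then $p^\pi$ learns it for some prior $\pi$.*

*ii) Otherwise there is $c>0$, depending only on $\mathcal P$, such that $\mathcal R(p^{SNNL};n)\ge cn$ for all $n$, in every equilibrium of every economy satisfying A0–A4 with risk aversion bounded away from zero.*

**Corollary 2.** *Let $\mathcal P$ be uniformly positive and learnable, but not totally bounded. The market of Theorem 3 satisfies, for every prior $\pi$ on $\mathcal P$,*
$$\liminf_t\frac1t\ln\frac{p^{SNNL}(\sigma^t)}{p^\pi(\sigma^t)}\ge0\ \text{ on every path},\qquad \limsup_t\frac1t\ln\frac{p^{SNNL}(\sigma^t)}{p^\pi(\sigma^t)}\ge c\ \text{ on some path}.$$

The second path depends on the prior. The market does not.

**Example 2.** Consider logit regression with infinitely many regressors. Signals are the finitely supported rational vectors in the unit ball of $\ell^2$, and $h_\theta(1|x)=1/(1+e^{-\theta\cdot x})$ for $\theta$ in that ball. Online gradient descent gives $R_n\le\sqrt n$ (Zinkevich, 2003). The coordinate vectors give infinitely many uniformly separated models, so the set is not totally bounded. Hence every prior on it has linear regret, while some market has regret $O(\sqrt t\ln^3t)$.

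## 6 Neither Bayes' rule nor selection is enough

Theorem 4 shows that Theorem 3 needs nearly risk-neutral traders. A single example shows that it also needs traders who learn, and unequal patience. Call a trader *dogmatic* if his prior is a point mass.

Let $\Gamma$ be the direct sum of countably infinitely many copies of $\mathbb Z/m$ for each prime $m$. A *line* is a coset of a subgroup of prime order. The signals are the lines and the empty set, and $S=\{0,1\}$. Let $\mathcal P^*=\{h_v:v\in\Gamma\}$, where $h_v(1|x)=2/3$ if $v\in x$ and $h_v(1|x)=1/3$ otherwise.

**Theorem 5.** *For $\mathcal P^*$ we have $R_n\le2\ln(n+1)$, so the market of Theorem 3 has regret $O(\ln^4t)$. However:*

*i) for every prior $\pi$ on the set of all models, inside or outside $\mathcal P^*$, $\mathcal R(p^\pi;n)\ge n\ln\frac43$;*

*ii) in every equilibrium of an economy of dogmatic traders satisfying A0–A4, $\mathcal R(p^{SNNL};n)\ge\frac n2\ln\frac43$;*

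*iii) in every equilibrium of an economy satisfying A0–A4 whose traders share the same discount weights, $\liminf_n\mathcal R(p^{SNNL};n)/n>0$.*

### 6.1 Discussion

- *Could a Bayesian catch up by enlarging his support?* Not in general. By Theorem 5(i), no prior on signal-to-forecast models learns $\mathcal P^*$, while the market's traders use only models in $\mathcal P^*$.

- *Does Theorem 1 merely say that prices can be anything?* No. By (2), $Q$ depends on the data only through the date and the models' likelihoods. For instance, if all models agree after a signal, the market agrees with them. The market inherits the guarantees of $p$ but need not reproduce its forecasts. Theorems 4 and 5 also show that large families of economies are not complete.

- *Is there a conflict with the sub-efficiency of $\gamma<1$?* No. Massari bounds the market's advantage in a fixed finite economy, and cautions that large economies may behave differently. Example 1 shows that, across finite economies, the advantage at horizon $n$ can be of order $n$. Corollary 2 shows that it can be unbounded in one countable economy with unequal patience.

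## 7 Conclusion

For models that map signals into forecasts, every worst-case regret guarantee that a prediction rule can offer is available, with arbitrarily small loss, from the prices of a market of Bayesians with suitable discount weights. Geometric discounting preserves learnability and, up to logarithmic factors, the minimax rate. Every trader in these markets follows Bayes' rule, yet the market solves problems that no Bayesian with a prior on such models can solve.

### 7.1 Future developments

I have not shown that entry or competition produces the required populations, or that their equilibria can be computed efficiently. It is also open whether the logarithmic factors in Theorem 3 are necessary, and exactly which sets can be learned by dogmatic traders.

## A Appendix

**Proof of Lemma 1.** The construction follows Negishi (1960): choose Pareto weights first and endowments last.

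*Traders.* List pairs $(k_i,\sigma_i)$, $i=1,2,\dots$, so that every pair of an index and a history occurs infinitely often. Put $\gamma_i=\eta_{k_i}/(2i)$. Choose $\mu_i$ in the set defining $F_{k_i}$ with
$$p^{\mu_i}(\sigma_i)\ge e^{-\gamma_i}F_{k_i}(\sigma_i).$$
Trader $i$ has prior $\mu_i/\mu_i(\mathcal P)$, parameter $\gamma_i$ and discount weights $w_{k_i}$. Write $v_i(\sigma^t)=w_{k_i}(t)p^{\mu_i}(\sigma^t)$.

*Prices.* Fix a history and let $D(z)=\sum_i(v_i/z)^{1/\gamma_i}$. For $z>\Phi$, the $i$-th term is at most $(\Phi/z)^{2i}$. So $D$ is finite, continuous and strictly decreasing on $(\Phi,\infty)$.

Infinitely many traders have $v_i\ge e^{-\gamma_i}\Phi$, so $D(z)\to\infty$ as $z\downarrow\Phi$. At $\bar z=\sup_ke^{\eta_k}w_kF_k\in(\Phi,e\Phi]$ we have $D(\bar z)\le\sum_ie^{-2i}<1$. Hence $D(Q)=1$ for some $Q\in(\Phi,\bar z)$.

*Equilibrium.* Set $q=\nu Q$ and $c^i=(v_i/Q)^{1/\gamma_i}$. Markets clear, and prices are summable because $Q\le e\Phi$. Assumption A4 holds because
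$$\mu_i(\mathcal P)\,w_{k_i}(t)=\sum_{\sigma^t}\nu v_i\le\sum_{\sigma^t}q .$$
Give trader $i$ the constant endowment $e_i=q\cdot c^i/\sum_\sigma q(\sigma)$. These endowments sum to one, and $c^i$ exhausts the budget. Since $\nu v_iu_i'(c^i)=q$, concavity gives, for every affordable $c$,
$$\sum_\sigma\nu v_i\,[u_i(c)-u_i(c^i)]\le q\cdot(c-c^i)\le0 .$$
So $c^i$ is optimal.

*Uniqueness.* The argument uses homogeneity, as in Eisenberg (1961). Let $(\tilde q,\tilde c)$ be another equilibrium, and scale both price systems to sum to one. Trader $i$ then has wealth $e_i$ in both. Let $U_i$ be his utility raised to the power $1/(1-\gamma_i)$, which is homogeneous of degree one. Put $\rho_i=U_i(\tilde c^i)/U_i(c^i)$.

Rescaling $\tilde c^i$ to cost $e_i$ at prices $q$ shows that $e_i\rho_i\le q\cdot\tilde c^i$. Hence $\sum_ie_i\rho_i\le1$, and by symmetry $\sum_ie_i/\rho_i\le1$. Since $\rho+1/\rho\ge2$ with equality only at one, every $\rho_i=1$ and $q\cdot\tilde c^i=e_i$. Strict concavity gives $\tilde c^i=c^i$, and the first-order conditions give $\tilde q=q$. ∎

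**Proof of Theorem 1.** Deriving a potential function from the existence of a good algorithm is a standard idea in online learning (Foster, Rakhlin and Sridharan, 2018). Inequality (4) below plays the role of the recursion in Liu, Attias and Roy (2024). What matters here is that the potential is an envelope.

Assume $\eta\le1$. Let $1-\theta=e^{-\eta/2}$ and define the scheme $\tilde p(\sigma^t)=(1-\theta)p(\sigma^t)+\theta|S|^{-t}$. For $k\ge0$ let
$$\mathcal M_k=\{\mu\ne0:\ p^\mu(\sigma)\le\tilde p(\sigma)\text{ for all histories }\sigma\text{ of length }k\}.$$
Summing over outcomes for a fixed signal sequence shows that these measures have mass at most one. Also, $\mathcal M_k$ contains the point mass of size $\theta|S|^{-k}$ at each model. So its envelope $F_k$ satisfies $\theta|S|^{-k}M\le F_k\le M$ at all histories.

If $\mu_s\in\mathcal M_{t+1}$ for each $s$, the spliced measure (3) belongs to $\mathcal M_t$. Indeed, $\sum_s\tilde p(\sigma,x,s)=\tilde p(\sigma)$ for every $\sigma$ of length $t$. Taking suprema over the $\mu_s$ gives
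$$\sum_sF_{t+1}(\sigma^t,x,s)\le F_t(\sigma^t).\tag{4}$$

Apply Lemma 1 with
$$\eta_k=\eta2^{-k-1},\qquad w_k(k)=2^{-k},\qquad w_k(t)=e^{-1}\theta\,(2|S|)^{-t}\ \text{ for }t\ne k.$$
For $k\neq t$ we have $e^{\eta_k}w_k(t)F_k\le2^{-t}F_t$. Hence $\Phi(\sigma^t)=2^{-t}F_t(\sigma^t)\le2^{-t}\tilde p(\sigma^t)$, and the hypotheses of the lemma hold. It yields
$$F_t(\sigma^t)\le2^tQ(\sigma^t)\le e^{\eta_t}F_t(\sigma^t).$$

By (4), the date-$t$ forecast is at least $e^{-\eta_t}F_t(\sigma^t)/F_{t-1}(\sigma^{t-1})$. Since $F_0(\sigma^0)=1$, multiplying gives $p^{SNNL}(\sigma^t)\ge e^{-\eta/2}F_t(\sigma^t)$.

Finally, if $r(p;\pi,t)$ is finite, then $(1-\theta)e^{-r(p;\pi,t)}\pi\in\mathcal M_t$. So $F_t(\sigma^t)\ge e^{-\eta/2-r(p;\pi,t)}p^\pi(\sigma^t)$. ∎

**Proof of Theorem 2.** Assume that $\eta\le1$ and that some $a(\pi)$ is finite, since otherwise any market will do. Let $F$ be the envelope of
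$$\mathcal M=\{\mu\neq0:\ p^\mu(\sigma^t)\le e^{\varepsilon t}p(\sigma^t)\text{ for all }t\text{ and all }\sigma^t\}.$$
The constraint at $t=0$ bounds the masses by one. Moreover $e^{-a(\pi)}\pi\in\mathcal M$ whenever $a(\pi)$ is finite. If each $\mu_s\in\mathcal M$, then $e^{-\varepsilon}$ times the spliced measure (3) is in $\mathcal M$. Hence
$$F(\sigma^0)\le1,\qquad F\ge e^{-a(\pi)}p^\pi,\qquad\sum_sF(\sigma,x,s)\le e^\varepsilon F(\sigma).\tag{5}$$

Lemma 1 applies with one group and $w(t)=\beta^t$, because $\sum_\sigma\nu\Phi\le\sum_t(\beta e^\varepsilon)^t$. It gives $F\le\beta^{-t}Q\le e^\eta F$. So the date-$t$ forecast is at least $e^{-\varepsilon-\eta}F(\sigma^t)/F(\sigma^{t-1})$, and multiplying proves the first claim.

For the second, take $p=p_n$ from (1) and $\varepsilon=R_n/n$, and replace $\eta$ by $\eta/n$. Then $a(\pi)\le R_n$ for all $\pi$. For later use, this envelope satisfies
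$$e^{-R_n}M\le F\le M.\tag{6}$$
∎

**Proof of Corollary 1.** Take the envelope in (6). For each history $\sigma_i$ of length at most $n$, choose $\mu_i\in\mathcal M$ with $p^{\mu_i}(\sigma_i)\ge e^{-1/n}F(\sigma_i)$. This gives $I\le(|X||S|)^{n+1}$ traders, so $I^\gamma\le e^{1/n}$. The equilibrium and uniqueness steps of Lemma 1 produce a CRRA market with the summable prices $q=\nu Q$, where
$$Q(\sigma^t)=\beta^t\Big(\sum_ip^{\mu_i}(\sigma^t)^{1/\gamma}\Big)^\gamma.$$
For $t\le n$ we have $e^{-1/n}F\le\beta^{-t}Q\le e^{1/n}F$. By (5), each forecast is at least $e^{-(R_n+2)/n}F(\sigma^t)/F(\sigma^{t-1})$. Multiply and use (6). ∎

**Proof of Theorem 3.** *Groups.* For $k\ge1$ let
$$n_k=\lceil2^k/k^2\rceil,\qquad B_k=R_{n_k},\qquad\varepsilon_k=B_k/n_k,\qquad\eta_k=2^{-k}.$$
Let $F_k$ be the envelope in (6) for horizon $n_k$. Put $\beta_k=\beta e^{-\delta/k}$ and $d_k=\delta/(k(k+1))$, and define
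$$w_1(t)=\beta_1^t,\qquad w_{k+1}(t)=w_k(t)\,e^{d_k(t-2^k)}.$$
Then $w_k(t)=\alpha_k\beta_k^t$, with $\alpha_k\le1$ and $\alpha_k\to0$. So the maximum defining $\Phi$ is attained. Also $\sum_\sigma\nu\Phi\le\sum_t\beta^te^{R_t}$, which is finite by learnability. Take the market of Lemma 1.

*Epochs.* Epoch 1 consists of dates 1 and 2. Epoch $k\ge2$ consists of the dates $2^{k-1}<t\le2^k$. Let $w=\max_jw_j$ and $\Psi(\sigma^t)=\Phi(\sigma^t)/w(t)$, so that $\Psi(\sigma^0)\le1$.

Fix $t$ in epoch $k$. At both $t-1$ and $t$, the weight $w_j$ is nondecreasing in $j$ up to $k$ and nonincreasing afterwards. So at both dates $w=w_k$ and $\Psi\ge F_k\ge e^{-B_k}M$.

*A bound for every date.* Envelopes do not increase when a history is extended, and $\beta_j/\beta_k\le e$. Hence $\Psi(\sigma^{t-1},x,s)\le e\Psi(\sigma^{t-1})$. Together with $\Phi\le Q\le e\Phi$, this gives
$$p^{SNNL}(s_t|\sigma^{t-1},x_t)\ge\frac1{e^2|S|}\,\frac{\Psi(\sigma^t)}{\Psi(\sigma^{t-1})}.\tag{7}$$

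*A bound for good dates.* Call $t$ *good* if $w_j(t)\le e^{-B_k-1}w_k(t)$ for all $j\ne k$. In that case $e^{\eta_j}w_jF_j\le w_kF_k$ for $j\neq k$. So at all histories of length $t$ we have $\Psi=F_k$ and $F_k\le Q/w\le e^{\eta_k}F_k$. By (5),
$$p^{SNNL}(s_t|\sigma^{t-1},x_t)\ge e^{-\eta_k-\varepsilon_k}\frac{F_k(\sigma^t)}{F_k(\sigma^{t-1})}\ge e^{-\eta_k-\varepsilon_k}\frac{\Psi(\sigma^t)}{\Psi(\sigma^{t-1})}.\tag{8}$$

*Counting.* Date $t$ is good if $d_k(2^k-t)\ge B_k+1$ and, when $k\ge2$, also $d_{k-1}(t-2^{k-1})\ge B_k+1$. So the number of other dates in epoch $k$ is at most
$$1+2k^2(B_k+1)/\delta\le3k^2(B_k+1)/\delta .$$
Also $2^k(\eta_k+\varepsilon_k)\le1+k^2B_k$. Multiplying (7) and (8) up to a date $t$ in epoch $K$, and using $\Psi(\sigma^t)\ge e^{-B_K}M(\sigma^t)$, gives
$$\mathcal R(p^{SNNL};t)\le\frac{8+3\ln|S|}\delta\sum_{k\le K}k^2(1+B_k).$$

Since $n_k\le2^K\le2t$, monotonicity and (1) give $B_k\le R_{2t}\le2R_t$. This proves the stated bound.

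Finally, $k^2B_k\le(2^k+k^2)R_{n_k}/n_k=o(2^k)$. So the sum is $o(t)$, and the market learns $\mathcal P$. ∎

**Proof of Theorem 4.** *i)* Let $\pi$ give positive mass to each point of a countable dense subset. For each $\varepsilon>0$, this subset contains a finite $\varepsilon$-net, whose points have masses at least some $m_\varepsilon>0$. If $h'$ is within $\varepsilon$ of $h$, then $h(s|x)\le(1+\varepsilon/\kappa)h'(s|x)$. Hence $\mathcal R(p^\pi;t)\le t\varepsilon/\kappa-\ln m_\varepsilon$.

*ii)* Give $X$ the pseudometric $\sup_h\|h(\cdot|x)-h(\cdot|x')\|$. If $X$ were totally bounded, discretizing the forecasts on a finite net of signals would make $\mathcal P$ totally bounded. So there are $\alpha>0$ and signals $\xi_1,\xi_2,\dots$ at pairwise distance greater than $\alpha$.

I use the dichotomy of Rosenthal (1974). A uniformly bounded sequence of real functions on a set has a subsequence $(f_k)$ with one of two properties. Either it converges pointwise, or there are $a<b$ such that, for any disjoint finite index sets $J$ and $J'$, some point has $f_k>b$ for $k\in J$ and $f_k<a$ for $k\in J'$. Apply this to $h\mapsto h(s|\xi_k)$, for each $s$ in turn, and relabel the subsequence.

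*Case 1: the second property holds for some $s$.* Present the signals $\xi_1,\dots,\xi_n$. For each $J\subseteq\{1,\dots,n\}$, some model gives probability at least $b^{|J|}(1-a)^{n-|J|}$ to the event that $s$ occurs exactly at the dates in $J$. Summing over $J$ gives $e^{R_n}\ge(1+b-a)^n$. So every scheme has regret at least $n\ln(1+b-a)$.

*Case 2: $h(\cdot|\xi_k)$ converges for every $h$.* Fix an equilibrium, a length $t$, outcomes $s_1,\dots,s_t$, and a pattern $\omega\in\{0,1\}^t$. Let $\sigma_k$ be the history with these outcomes and signals $\xi_{k+\omega_1},\dots,\xi_{k+\omega_t}$. By bounded convergence, $p^{\pi_i}(\sigma_k)$ tends to a limit $p_i^\infty\in[\kappa^t,1]$ that does not depend on $\omega$.

The bound on risk aversion gives $g_{i,t}(\lambda v)\le\lambda^{1/\gamma_0}g_{i,t}(v)$ for $\lambda\ge1$. Let $Q_0$ and $c^i_0$ be the price and consumptions at some fixed history of length $t$. All likelihoods at date $t$ lie in $[\kappa^t,1]$. So for $0<y\le1$ and $z>0$,
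$$g_{i,t}(y/z)\le c_0^i\max\{1,\kappa^{-t}Q_0/z\}^{1/\gamma_0}.$$
The right side is summable in $i$. By dominated convergence,
$$\sum_ig_{i,t}\big(p^{\pi_i}(\sigma_k)/z\big)\to D(z):=\sum_ig_{i,t}(p_i^\infty/z),$$
and $D$ is continuous and strictly decreasing. Moreover $D(\kappa^tQ_0)\ge1\ge D(\kappa^{-t}Q_0)$. By (2), $Q(\sigma_k)$ therefore converges to the root of $D=1$, which does not depend on $\omega$.

Now fix $n$ and take $k$ large. After every history of length below $n$ with signals in $\{\xi_k,\xi_{k+1}\}$, the market's forecasts for these two signals then differ by at most $\alpha/2$. Choose $h$ whose forecasts for them differ by more than $\alpha$.

At each date, one of the two signals $x$ puts the market's forecast more than $\alpha/4$ away from $h(\cdot|x)$. Some outcome then has $h(s|x)>(1+\alpha/4)\,p^{SNNL}(s|\sigma,x)$. Choosing these signals and outcomes gives regret at least $n\ln(1+\alpha/4)$. ∎

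**Proof of Corollary 2.** The first claim follows from $p^\pi\le M$ and Theorem 3.

For the second, note that the posterior after any $\sigma^t$ is again a prior on $\mathcal P$. By Theorem 4, for every $n$ some continuation of length $n$ satisfies
$$\ln\frac{M(\sigma^{t+n})}{p^\pi(\sigma^{t+n})}\ge cn-1+t\ln\kappa.$$
Take $n=(t+1)^2$ and iterate. Along the resulting path $\limsup t^{-1}\ln(M/p^\pi)\ge c$, while $\ln(M/p^{SNNL})\le o(t)$. ∎

**Proof of Theorem 5.** *The bound on $R_n$.* This is the expert construction of Ben-David, Pál and Shalev-Shwartz (2009). Two distinct lines share at most one point, because the difference of two points of a line generates its subgroup.

Given $v$ and the signals, let $\tau_1$ be the first date with $v\in x_t$. Let $\tau_2$ be the first date with $v\in x_t\ne x_{\tau_1}$. Each is $\infty$ if it does not occur by date $n$. Knowing $(\tau_1,\tau_2)$, a forecaster can reproduce $h_v$:

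- before $\tau_1$, $v\notin x_t$;
- from $\tau_1$ until just before $\tau_2$, $v\in x_t$ exactly when $x_t=x_{\tau_1}$;
- from $\tau_2$ on, $v$ is the unique point of $x_{\tau_1}\cap x_{\tau_2}$.

There are at most $(n+1)^2$ such schemes, so their uniform mixture has regret at most $2\ln(n+1)$.

*i)* Point–line incidences give a related separation in private learning (Feldman and Xiao, 2015). Fix a plane $(\mathbb Z/m)^2\subset\Gamma$ and draw $v$ uniformly from it. Given $v$, draw $n$ independent observations. With probability $1/2$, an observation is a uniform line of the plane through $v$, with outcome 1. Otherwise it is a uniform line of the plane missing $v$, with outcome 0. Then $h_v(\sigma^n)=(2/3)^n$.

Let $f$ be any model. Let $A_v$, $A_v'$ and $A$ be the averages of $f(1|\cdot)$ over the lines through $v$, the lines missing $v$, and all lines of the plane. Then $A_v-A_v'=\frac m{m-1}(A_v-A)$.

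The $m+1$ lines through $v$ are pairwise independent, and each is uniform in its parallel class. So $A_v$ has mean $A$ and variance at most $1/(4m)$. Hence $E|A_v-A'_v|\le m^{-1/2}$, and
$$E\,f(\sigma^n)=E\Big(\frac{1+A_v-A_v'}2\Big)^n\le2^{-n}+nm^{-1/2}.$$
Integrating over $f$, some history in the support has $p^\pi(\sigma^n)\le2^{-n}+nm^{-1/2}$. Let $m\to\infty$.

*Notation for ii) and iii).* Let $L(\sigma)$ be the likelihood of the constant forecast $1/3$ for outcome 1. Then $h_v(\sigma)=L(\sigma)2^{a_v}$. Here the *count* $a_v$ is the number of ones minus the number of zeros at the dates with $v\in x_t$.

*ii) Step 1: demands.* Write $Q(\sigma^t)=N_tL(\sigma^t)2^{y(\sigma^t)}$, with $N_t$ chosen so that $y=0$ at a history of $t$ empty signals. Grouping traders by model, (2) becomes
$$\sum_vD_{v,t}(a_v-y)=1,$$
where each $D_{v,t}:\mathbb R\to[0,\infty]$ is nondecreasing. The sum $\sum_vD_{v,t}(z)$ equals one at $z=0$. It is below one for $z<0$ and above one for $z>0$.

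*Step 2: an ultrafilter.* Call a subset of $\Gamma$ *thin* if, for some prime $m$, it contains no line of size $m$. Finite sets are thin.

Finitely many thin sets cannot cover $\Gamma$. Suppose they did, and let $N$ be the product of the distinct primes involved. Then $\Gamma$ contains $(\mathbb Z/N)^d$ for every $d$. Color each point by a thin set containing it. The Hales–Jewett (1963) theorem says that, for a given alphabet and number of colors and for large $d$, every coloring of the words of length $d$ has a monochromatic combinatorial line. In $(\mathbb Z/N)^d$, such a set is a coset of a cyclic group of order $N$. It contains a line of each prime size dividing $N$, a contradiction.

So some ultrafilter $\mathcal U$ contains the complements of all thin sets. Every member of $\mathcal U$ contains a line of each prime size, and still does after a finite set is removed. Define
$$\bar D_t(z)=\lim_{v\to\mathcal U}D_{v,t}(z),\qquad z_t=\inf\{z:\bar D_t(z)>0\}.$$
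The function $\bar D_t$ is nondecreasing, and $\bar D_t(0)=0$ by summability. So $z_t\in[0,\infty]$.

*Step 3: two lines.* Fix $n$ and $\theta>0$. Every condition below is required for all $t\le n$. Let $\zeta_t=\min(z_t,n)-\theta$, so that $\bar D_t(\zeta_t)=0$. Choose

- $\rho>0$ with $\sum_vD_{v,t}(-\theta)\le1-\rho$;
- a finite set $E$ with $\sum_{v\in E}D_{v,t}(\theta)>1$;
- a prime $m$ with $\bar D_t(z_t+\theta)>1/m$ whenever $z_t<\infty$.

Consider the points $v\notin E$ that satisfy $D_{v,t}(\zeta_t)<\rho/(2m)$, and also $D_{v,t}(z_t+\theta)>1/m$ whenever $z_t<\infty$. They form a member of $\mathcal U$, so they include two disjoint lines $x,x'$ of size $m$.

Take a history of length $t\le n$ that uses only these two signals. Let $a,a'$ be the counts on the two lines, and put
$$y^*=\max\{0,\ \max(a,a')-z_t\}.$$
At $y=y^*+\theta$, the $2m$ points on the lines have arguments at most $\zeta_t$ and together demand less than $\rho$. The other points demand at most $1-\rho$. At $y=y^*-\theta$, demand exceeds one: it comes from $E$ if $y^*=0$, and from the line with the higher count otherwise. Hence the equilibrium satisfies $|y-y^*|\le\theta$.

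*Step 4: the sequence.* Present $x,x',x,x',\dots$, with all outcomes equal to 1. The market's odds on outcome 1 are $2^{y_1-y_0-1}$, where $y_s$ is the value of $y$ after outcome $s$.

At odd dates the two continuations have counts $(a+1,a)$ and $(a-1,a)$, so $y_1^*-y_0^*\le1$. At even dates they have counts $(a+1,a+1)$ and $(a+1,a-1)$, so $y_1^*=y_0^*$. The market's forecasts are therefore at most $4^\theta/2$ and $4^\theta/3$, respectively.

A model $h_v$ with $v\in x$ forecasts $2/3$ and $1/3$. So the regret is at least $\frac n2\ln\frac43-n\theta\ln4$. Let $\theta\to0$.

*iii)* With common weights $b_t$, we can write $g_{i,t}(v)=g_i(b_tv)$. Consider histories that use a single line $x$, and let $a$ be the count on $x$. Then $Q=b_tLf_x(a)$, where $f_x(a)$ is the unique solution $f$ of
$$\sum_ig_i\!\left(\frac{1+(2^a-1)\,\pi_i\{h_v:v\in x\}}f\right)=1.$$
The value $f_0=f_x(0)$ does not depend on $x$. The forecast of outcome 1 at count $a$ is
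$$\phi_x(a)=\frac{f_x(a+1)}{f_x(a+1)+2f_x(a-1)}.$$

Suppose that $\phi_x(a)(1-\phi_x(a+1))<2/9$ for some $x$ and $a$. Reach count $a$, and then repeat the outcomes $1,0$ forever. Every model gives each such pair probability $2/9$, so regret grows linearly.

Otherwise $\phi_x(a+1)\le1-2/(9\phi_x(a))$ for all $x$ and $a$. Take pairwise disjoint lines $\xi_1,\xi_2,\dots$. Each prior gives vanishing mass to the models on $\xi_k$ as $k\to\infty$. For any $f<f_0$, finitely many traders already have $\sum_ig_i(1/f)>1$. Hence $\liminf_kf_{\xi_k}(-2)\ge f_0$, and so $\limsup_k\phi_{\xi_k}(-1)\le1/3$.

The map $\phi\mapsto1-2/(9\phi)$ is continuous, increasing, and fixes $1/3$. By induction, $\limsup_k\phi_{\xi_k}(a)\le1/3$ for all $a\ge-1$. On $n$ repetitions of $(\xi_k,1)$, the best model has likelihood $(2/3)^n$. Letting $k\to\infty$ gives $\mathcal R(p^{SNNL};n)\ge n\ln2$. ∎
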